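# Matching Observations to Distributions: Sharp Limits on Weight-Oblivious Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N=nk$ observations, exactly $n$ from each of $k$ known distributions, with $k\ge2$ fixed. Chewi et al. showed that the maximum likelihood labeling can be computed, with high probability, as a perfect matching in a graph with $O(N\log N)$ edges chosen without looking at the data. We determine how sparse such a graph can be. We allow every reduction in which each observation is one node, each edge at an observation carries one of its log-likelihoods, and there are at most $S$ auxiliary nodes whose edges have weight zero.

For $S=0$ and failure probability $\delta$ between an inverse polynomial and a constant, we find the minimum number of edges up to an additive $o(N)$. It is $N\ln(N/\delta)/\ln\frac{k}{k-1}+O(N)$. For all $S\le N$ and $0\le\delta\le1/4$, the minimum has order
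$$N\log\Big(2+\frac N{S+1}\Big)+\frac{N\min\{N,\log(1/\delta)\}}{S+1}.$$
For $S=o(N)$ and $\delta\le 1/4$ we also find the leading constant, except when both $S\asymp\log N$ and $\log(1/\delta)\asymp\log^2N$. In particular, when $1\ll S\ll N$, the sparsest reduction that never fails has $(1+o(1))(k\ln k)N^2/S$ edges.

## I. Introduction

Consider $N=nk$ unlabeled observations, of which exactly $n$ come from each of $k$ known distributions. The maximum likelihood estimator (MLE) of the labels solves an assignment problem. Chewi, Yang, Ghosh, Parekh and Ramchandran [1] compute it by making $n$ copies of each distribution, which we call *slots*, and running the Hungarian algorithm. Their main algorithmic idea is that most of the $N^2$ edges can be discarded before the data are seen. If each observation keeps $2(r+4)\ln n$ random edges to the slots of each distribution, the MLE is still found with probability $1-O(n^{-r})$.

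We ask how far this idea can be pushed. A better graph might be structured or irregular, and it might use extra nodes. As in [1], $k\ge 2$ is fixed and $n\to\infty$. Put
$$q:=1-\frac1k,\qquad \kappa:=\frac1{\ln(1/q)}\in(k-1,k).$$

Our first result is that, without extra nodes, no design removes the logarithm. For failure probability $n^{-r}$, the optimum is $(r+1)\kappa N\ln n+O(N)$ edges, compared with $2(r+4)kN\ln n$ in [1]. Theorem 1 locates the optimum up to $o(N)$, and it is attained by letting the slots choose their neighbors.

Next, we allow $S\le N$ auxiliary nodes and any failure probability $\delta\le1/4$, including zero. Theorem 2 gives the order of the optimum throughout this range. The key to the lower bound is a rigidity statement: every such reduction splits into $k$ groups of slots, as in [1], each padded with its own dummy observations. Theorem 3 gives leading constants for $S=o(N)$, outside the one range named in the abstract. When $S\gg\log N$ and the two terms of the trade-off are comparable, a constant fraction of the edges must be spent on the dummies, and the constant solves a one-dimensional optimization problem.

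We now compare with earlier work. A group of slots is a *concentrator*, a network that routes any $n$ of $N$ inputs to $n$ outputs. Two endpoints of our trade-off are classical. Without internal nodes or failures, a concentrator needs exactly $n(N-n+1)$ edges [2], [3]. With $O(N)$ internal nodes, $O(N)$ edges suffice [4]. Random requests were studied for particular concentrators in [5].

The closest recent work concerns process flexibility, where a random set of demands must be served up to a small expected loss. Chen, Zhang and Zhou [6] found the optimal order of the degree. Li, Niu, Wei and Xu [7] showed that random regular graphs are asymptotically optimal, and the constant $\kappa$ comes from the same count of isolated nodes as in their setting. Here every node must be matched, the failure probability may be exponentially small, and auxiliary nodes are allowed. Removing a coupon-collector logarithm by adding a little redundancy is also the idea behind Raptor codes [8]. We are not aware of an earlier determination of the trade-off in Theorems 2 and 3, or of the optimum in Theorem 1.

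Our bounds concern the size of the graph given to the matching algorithm. They are not time lower bounds for the MLE, which specialized transportation algorithms compute in nearly linear time for fixed $k$ [9]. Our constructions use the probabilistic method.

### A. Organization of the Paper

Section II defines the class of reductions. Section III treats reductions without auxiliary nodes. Subsection IV-A states the general bounds, Subsection IV-B evaluates them for two distributions, and Subsection IV-C proves them.

### B. Notation

We write $[m]=\{1,\dots,m\}$, and $\Gamma(B)$ for the neighborhood of a set $B$. The $j$th standard basis vector is $\mathbf e_j$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $k$, and $a\sim b$ means $a/b\to1$. We set $\ln(1/0)=\infty$.

## II. Reducing the MLE to Perfect Matching

### A. Setting & Notation

Let $\Theta$ be the set of maps $\theta:[N]\to[k]$ that take each value $n$ times. With weights $w_{ij}=\ln p_j(X_i)$, the MLE maximizes $\sum_i w_{i\theta(i)}$ over $\Theta$.

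A *reduction graph* is a simple bipartite graph with equally many nodes on both sides. Its left nodes are the $N$ observations and some *auxiliary* nodes. Each edge at observation $i$ has a label $j\in[k]$ and receives weight $w_{ij}$. Edges at auxiliary nodes receive weight zero.

A perfect matching induces a map $[N]\to[k]$ through its labels. The graph is *sound* if every induced map lies in $\Theta$. We say that $\theta$ *survives* if some perfect matching induces it. The *failure fraction* is the fraction of $\Theta$ that does not survive. Define
$$\mathcal E(S,\delta):=\min\{\text{number of edges}\},$$
where the minimum is over sound graphs with at most $S$ auxiliary nodes and failure fraction at most $\delta$. This quantity captures randomized reductions, whether or not they are sound.

**Proposition 1.** *Let $\delta<1/2$. Consider random reduction graphs with at most $S$ auxiliary nodes and at most $E$ edges, drawn independently of the weights. Require that, for every real weight matrix, a maximum weight perfect matching induces an MLE with probability at least $1-\delta$. The least possible $E$ is $\mathcal E(S,\delta)$.*

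*Proof.* Take an optimal sound graph and permute the observations at random. Any fixed MLE survives with probability at least $1-\delta$. When it does, every maximum weight perfect matching induces an MLE.

Conversely, let $w_{ij}=\mathbf 1\{\theta(i)=j\}+\sigma(2N)^j$, with $\theta\in\Theta$ and $\sigma\in\{\pm1\}$ uniform. The unique MLE is $\theta$. By averaging, some fixed graph succeeds with probability at least $1-\delta>1/2$.

Suppose it has a perfect matching with label counts $(n_j)\ne(n,\dots,n)$. Then $\sum_j(n_j-n)(2N)^j$ is a nonzero multiple of $2N$. For one of the two signs, this matching outweighs every balanced one, so the graph fails with probability at least $1/2$. Hence the graph is sound, and it succeeds exactly when $\theta$ survives. ∎

For sound graphs, the difficulty does not depend on adversarial weights. If the true labeling is uniform on $\Theta$ and the MLE is almost surely unique, then the MLE is uniform on $\Theta$ by symmetry. The failure fraction is then exactly the probability of missing it.

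### B. Group Graphs

A *group graph with $s$ dummies* has $m=n+s$ slots on the right. On the left it has the $N$ observations and $s$ auxiliary nodes, called *dummies*. It *serves* an $n$-set $T\subseteq[N]$ if $T$ and the dummies can be perfectly matched to the slots. Its failure fraction is the fraction of $n$-sets that it does not serve.

Take $k$ group graphs sharing only the observations, and give label $j$ to the observation edges of the $j$th. The result is sound, and $\theta$ survives exactly when group $j$ serves $\theta^{-1}(j)$ for every $j$. Thus failure fraction $\delta/k$ in each group suffices.

Let $0<\gamma<1$ with $\gamma m\ge2$. A group graph is *$\gamma$-expanding* if every set $A$ of at most $(1-\gamma/2)m$ left nodes has $|\Gamma(A)|\ge|A|$. An *obstruction* for $T$ is a set $B$ of slots, with $1\le|B|\le\gamma m$, that has fewer than $|B|$ neighbors among $T$ and the dummies.

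**Lemma 1.** *If a $\gamma$-expanding group graph does not serve $T$, then $T$ has an obstruction.*

*Proof.* By Hall's theorem, some set $A$ of dummies and members of $T$ has $|\Gamma(A)|<|A|$. Expansion forces $|A|>(1-\gamma/2)m$. Any $m-|A|+1$ slots outside $\Gamma(A)$ form an obstruction. ∎

## III. An Optimal Sparsified Graph without Auxiliary Nodes

### A. Review of Disjoint Occurrence

Events in a finite product probability space *occur disjointly* at an outcome if they are certified there by pairwise disjoint sets of coordinates. We use two known inequalities.

**Reimer's inequality** ([10]; see [11, Eq. (7)]). *The probability that $A_1,\dots,A_l$ occur disjointly is at most $\prod_v\Pr(A_v)$.*

**The Baron–Kahn inequality** ([11, Theorem 1]). *Let $A_1,\dots,A_l$ be increasing events on a product of two-point spaces. The largest number of them that occur disjointly is stochastically dominated by a sum of independent Bernoulli variables with means $\Pr(A_v)$.*

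### B. The Proposed Construction

Let $\psi$ be the piecewise linear function on $[0,\infty)$ that agrees with $q^x$ at the integers. It is convex and decreasing. Since $\psi'\le-\psi/k$ on each piece,
$$\psi(x+\eta)\le e^{-\eta/k}\psi(x)\qquad(\eta\ge0).\tag{1}$$

**Theorem 1.** *Fix $r>0$ and $\delta_0<1$. Uniformly over $n^{-r}\le\delta\le\delta_0$, with $\mu:=\ln\frac1{1-\delta}$,*
$$\mathcal E(0,\delta)=N\psi^{-1}(\mu/N)+o(N).$$
*In particular, $\mathcal E(0,\delta)=\kappa N\ln(N/\delta)+O(N)$.*

Constants in this section may depend on $r$ and $\delta_0$. Note that $\mu\asymp\delta$.

Fix a small $\varepsilon>0$ and put $\bar D=\psi^{-1}((1-\varepsilon)\mu/N)$, so that $\bar D\asymp\ln n$. Let $D_-=\lfloor\bar D\rfloor$ and $D_+=D_-+1$. Give each of the $N$ slots $v$ a number $D_v\in\{D_-,D_+\}$, using $D_+$ for $\lceil N(\bar D-D_-)\rceil$ of them. Then
$$\sum_vD_v\le N\bar D+1,\qquad \sum_vq^{D_v}\le(1-\varepsilon)\mu.$$
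The graph is built in two steps, with a constant $c_0$ chosen below.

1. Each slot $v$ picks $D_v$ observations independently and uniformly.
2. In each group, every observation picked fewer than $c_0$ times adds $c_0$ independent uniform edges to that group.

Repeated edges are merged.

The direction of the choices matters. If each observation chooses $d$ slots per group, as in [1], a slot has no usable edge with probability $(1-d/n)^n$. Within a group these events are pairwise negatively correlated. By Chebyshev's inequality, constant success probability then requires $d\ge(1-o(1))\ln n$. That rule therefore needs $(k-o(1))N\ln n$ edges, while the optimum is $(\kappa+o(1))N\ln n$.

### C. Analysis of the Construction

Choose a constant $\gamma>0$ such that $e^{\gamma D_-}\le n^{1/4}$.

**Expansion.** In each group, the number of times an observation is picked is binomial with mean tending to infinity. So Step 2 adds $o(N)$ edges with probability $1-o(1)$.

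Condition on these counts. The picks of a group then form a uniformly random pairing between the edge ends at observations and those at slots. Designate $c_0$ edge ends at each observation, using Step 2 where necessary, and put $\tau=D_+/D_-=1+o(1)$. The designated edges of $a$ given observations all end in $a$ given slots with probability at most $(\tau a/n)^{c_0a}$. So the group fails to be $\gamma$-expanding with probability at most
$$\sum_{1\le a\le(1-\gamma/2)n}\binom Na\binom na\Big(\frac{\tau a}n\Big)^{c_0a}\le\sum_{a=1}^n\Big[e^2k\tau^3\,\frac an\,(1-\gamma/4)^{c_0-3}\Big]^a.$$
For large $c_0$ this is at most $\sum_{a=1}^n(a/4n)^a=o(1)$.

Let $\mathcal G$ be the event that all groups are $\gamma$-expanding and Step 2 adds $o(N)$ edges. Then $\Pr(\mathcal G)=1-o(1)$.

**Obstructions.** Fix $\theta$. If $\mathcal G$ holds and $\theta$ does not survive, Lemma 1 gives an obstruction for some $T=\theta^{-1}(j)$. It is also an obstruction in the graph of Step 1. We count inclusion-minimal obstructions in that graph, in the manner of Erdős and Rényi [12].

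Slot $v$ is an obstruction by itself with probability $q^{D_v}$, independently across slots. For large $n$, the probability that this happens to some slot is at most
$$1-e^{-(1-\varepsilon/2)\mu}\le\big(1-\varepsilon(1-\delta_0)/2\big)\delta.\tag{2}$$

A minimal obstruction $B$ of size $b\ge2$ has exactly $b-1$ neighbors in $T$, and each is picked by at least two slots of $B$. Choose $B$, these neighbors, and two picks hitting each neighbor. Every other pick must hit one of these neighbors or miss $T$. The expected number of such obstructions in one group is therefore at most
$$\binom nb\binom n{b-1}\Big(\frac{bD_+}N\Big)^{2(b-1)}\Big(q+\frac bN\Big)^{bD_--2(b-1)}\le n\Big[CD_+^2\,q^{D_-}e^{\gamma D_-}\Big]^b.$$
Here $C$ is a constant, and we used $q+b/N\le q(1+\gamma)$. Since $q^{D_-}\le2\mu/N$, the bracket is $O(\delta n^{-3/4}\ln^2n)$. The sum over $b\ge2$ is $O(\delta^2n^{-1/2}\ln^4n)=o(\delta)$.

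Combining this with (2) and averaging over $\theta$, the expected failure fraction given $\mathcal G$ is at most $\delta$ for large $n$. Some outcome in $\mathcal G$ achieves this with at most $N\bar D+o(N)$ edges. By (1), $\bar D\le\psi^{-1}(\mu/N)+O(\varepsilon)$. Letting $\varepsilon\to0$ proves the upper bound in Theorem 1.

### D. Optimality of the Construction

Take any reduction graph without auxiliary nodes and with failure fraction at most $\delta$. Let its right nodes have degrees $D_v$, with average $\bar D$. We may assume $\bar D=O(\ln n)$, since otherwise there is nothing to prove.

We first replace the balanced labeling by independent variables. Put $\xi=n^{-1/3}$. Independently for each $i$, let $Z_i$ be a wildcard $\star$ with probability $\xi$, and a uniform label otherwise. Let $\mathcal B$ be the event that no label appears more than $n$ times. By Hoeffding's inequality,
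$$\Pr(\mathcal B^c)\le ke^{-2n^{1/3}/k}=o(\mu).$$
On $\mathcal B$, fill in the wildcards uniformly at random to obtain $\theta\in\Theta$. By symmetry, $\theta$ is uniform on $\Theta$ given $\mathcal B$.

Let $A_v$ be the event that, for some edge $iv$, the variable $Z_i$ equals $\star$ or the label of that edge. Then $\Pr(A_v^c)=((1-\xi)q)^{D_v}$. If $\theta$ survives, its perfect matching certifies all the $A_v$ on distinct coordinates. Reimer's inequality gives
$$(1-\delta)\Pr(\mathcal B)\le\prod_v\Pr(A_v)\le\exp\Big(-\sum_v((1-\xi)q)^{D_v}\Big).$$
Apply Jensen's inequality to the piecewise linear interpolation of $((1-\xi)q)^x$. This yields
$$N(1-\xi)^{\bar D+1}\psi(\bar D)\le(1+o(1))\mu.$$
Since $\xi\bar D\to0$, inequality (1) gives $\bar D\ge\psi^{-1}(\mu/N)-o(1)$. This completes the proof of Theorem 1. ∎

## IV. Guarantees with Auxiliary Nodes

### A. Edge Bounds

**Theorem 2.** *Uniformly over $0\le S\le N$ and $0\le\delta\le1/4$,*
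$$\mathcal E(S,\delta)\asymp N\ln\Big(2+\frac N{S+1}\Big)+\frac{N\min\{N,\ln(1/\delta)\}}{S+1}.$$

To state the leading constants, let
$$h(l):=\binom{N-l}n\Big/\binom Nn,\qquad u:=\min\{l:h(l)\le\delta\}.$$
Thus $h(l)$ is the probability that a uniform $n$-set misses $l$ given observations. For $\lambda>0$, define
$$g(\lambda):=\min_{y>0}\Big\{y+\kappa\max\big(1+\lambda,\ \lambda e^{1/y}\big)\Big\}.$$
Below, $\min_{\mathbf s}$ ranges over integers $s_1,\dots,s_k\ge0$ with sum at most $S$.

**Theorem 3.** *Let $S=o(N)$ and $0\le\delta\le1/4$. Put $L:=\ln\frac N{S+1}$, and suppose that*
$$\frac{\ln(1/\delta)}{(S/k+1)L}\to\lambda\in[0,\infty].$$

*(a) If $\lambda=0$, then $\mathcal E(S,\delta)\sim\kappa NL$.*

*(b) If $0<\lambda<\infty$ and $S=o(\ln N)$, then*
$$\mathcal E(S,\delta)\sim\kappa n\min_{\mathbf s}\sum_{j=1}^k\Big(L+\frac{\ln(1/\delta)}{s_j+1}\Big).$$
*This is $(1+o(1))\kappa(1+\lambda)NL$ when $k$ divides $S$.*

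*(c) If $0<\lambda<\infty$ and $S/\ln N\to\infty$, then $\mathcal E(S,\delta)\sim g(\lambda)NL$.*

*(d) If $\lambda=\infty$, then*
$$\mathcal E(S,\delta)\sim Nn\min_{\mathbf s}\sum_{j=1}^k\Big[1-(1-u/N)^{1/(s_j+1)}\Big].$$

We do not determine the constant when $0<\lambda<\infty$ and $S\asymp\ln N$, or when $S\asymp N$. Theorem 2 gives the order in both cases, provided $S\le N$.

For $\delta=0$ we have $u=N-n+1$, and part (d) gives the cost of removing the randomness.

**Corollary 1.** *If $S=o(N)$, then $\mathcal E(S,0)\sim Nn\min_{\mathbf s}\sum_j\big(1-k^{-1/(s_j+1)}\big)$. If also $S\to\infty$, then $\mathcal E(S,0)\sim(k\ln k)N^2/S$.*

### B. An Illustrative Example

Take the Gaussian example of [1] with $k=2$, so that the distributions are $\mathcal N(\eta\mathbf e_j,I)$. For every $\eta>0$ the MLE is almost surely unique. The bounds below therefore hold for sound graphs on this example, however large the separation. The choice of $10\ln n$ edges per group in [1] uses $20N\ln n$ edges in total.

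| Auxiliary nodes | Failure probability | Optimal number of edges, up to $1+o(1)$ |
|---|---|---|
| $0$ | $1/4$ | $N\log_2N$ |
| $0$ | $0$ | $N^2/2$ |
| $\sqrt N$ | $1/4$ | $\frac12N\log_2N$ |
| $\sqrt N$ | $\exp(-\frac14\sqrt N\ln N)$ | $\frac32N\log_2N$ |
| $\sqrt N$ | $0$ | $(2\ln2)N^{3/2}$ |
| $N/\ln N$ | $1/4$ | $N\log_2\ln N$ |
| $N/\ln N$ | $0$ | $(2\ln2)N\ln N$ |

In the fourth row $\lambda=1$, and the minimum defining $g(1)=3\kappa$ is attained at $y=\kappa$. One third of the edges in our construction are then dummy edges. The last row is smaller than the first, because $2\ln2<1/\ln2$. So a vanishing proportion of extra nodes gives a reduction that never fails and is sparser than every randomized reduction with failure probability $1/4$ and no extra nodes.

### C. Proofs

#### 1) Every Reduction Splits into Groups

**Lemma 2.** *Let a sound graph have at most $S$ auxiliary nodes and failure fraction at most $\delta\le1/4$. Then it contains $k$ edge-disjoint group graphs, with $s_1+\dots+s_k\le S$ dummies, each having failure fraction at most $\delta$.*

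*Proof.* Delete all edges that lie in no perfect matching. Give an edge $f$ the vector $\ell_f=\mathbf e_j$ if it has label $j$, and $\ell_f=0$ if it meets an auxiliary node.

By soundness, $\sum_fx_f\ell_f$ is constant on the perfect matching polytope. This polytope consists of the nonnegative $x$ that sum to one at each node. It contains a strictly positive point, namely the average of all perfect matchings. Hence $\sum_fz_f\ell_f=0$ for every $z$ that sums to zero at each node. By linear duality, there are vectors $\Phi(\cdot)\in\mathbb R^k$ on the nodes such that
$$\ell_{av}=\Phi(v)-\Phi(a)$$
for every edge from a left node $a$ to a right node $v$.

A perfect matching uses each right node once. So the multiset $\{\Phi(i)+\mathbf e_{\theta(i)}:i\in[N]\}$ is the same for all surviving $\theta$. It is the multiset of values of $\Phi$ on the right nodes, with the values on the auxiliary nodes removed.

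Suppose that $\Phi(i)\ne\Phi(i')$ for two observations. If $\theta(i)\ne\theta(i')$, exchanging these two labels changes the multiset. Thus at most half of such $\theta$ survive, and the failure fraction is at least $\frac12\cdot\frac{N-n}{N-1}>\frac14$. This is a contradiction.

We may therefore translate $\Phi$ so that it vanishes on all observations. Let group $j$ consist of the right nodes and auxiliary nodes with $\Phi=\mathbf e_j$. Edges with label $j$ end in group $j$, and auxiliary edges preserve $\Phi$. A perfect matching inducing $\theta$ therefore matches the right nodes of group $j$ to its $s_j$ auxiliary nodes and to $\theta^{-1}(j)$. The claim follows. ∎

#### 2) Two Lower Bounds for a Group

In this part, a group graph has $s$ dummies, $E$ edges and failure fraction at most $\delta\le1/4$.

We have $h(l+1)\le qh(l)$ for all $l$, and $h(l)\ge(q/2)^l$ for $l\le(N-n)/2$. Consequently,
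$$u\asymp\min\{N,\ln(1/\delta)\}.\tag{3}$$

**Lemma 3.** $E\ge Nn\big[1-(1-u/N)^{1/(s+1)}\big]\ge nu/(s+1)$.

*Proof.* If $T$ misses the neighborhood of some $s+1$ slots, it is not served. So every $s+1$ slots are adjacent to at least $u$ observations.

Choose $s+1$ distinct slots uniformly. An observation of degree $d$ is adjacent to none of them with probability
$$\prod_{l=0}^s\Big(1-\frac d{n+s-l}\Big)_+\ge\Big(1-\frac dn\Big)_+^{s+1}.$$
Summing over observations and using convexity gives $N(1-E/(Nn))_+^{s+1}\le N-u$. This is the first inequality. The second is Bernoulli's inequality. ∎

**Lemma 4.** *Let $W$ be a set of slots, each adjacent to at most $D$ observations, with fewer than $b$ dummy neighbors in total. For $0<\xi<q$, put $\rho=(q-\xi)^D$. Then*
$$\delta+e^{-2\xi^2N}\ge\Pr\{\operatorname{Bin}(|W|,\rho)\ge b\}\ge\Big(\tfrac12\min\{1,\rho\lfloor|W|/b\rfloor\}\Big)^b.\tag{4}$$

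*Proof.* Let $T'$ contain each observation independently with probability $1/k+\xi$. Except with probability $e^{-2\xi^2N}$, we have $|T'|\ge n$. In that case a uniform $n$-subset $T$ of $T'$ is uniform among all $n$-sets.

If $T$ is served, then more than $|W|-b$ slots of $W$ are matched into $T'$. So more than $|W|-b$ of the increasing events "$v$ has a neighbor in $T'$", for $v\in W$, occur disjointly. Each of these events fails with probability at least $\rho$. The Baron–Kahn inequality gives the first bound. For the second, take $b$ disjoint blocks of $\lfloor|W|/b\rfloor$ trials and require a success in each. ∎

For $0<\varepsilon\le1/4$, Markov's inequality gives a set $W_\varepsilon$ of at least $\varepsilon n/2$ slots of degree at most $(1+\varepsilon)E/n$. Apply Lemma 4 to $W_\varepsilon$ with $b=s+1$ and $\xi=\varepsilon$. For large $N$, the left side of (4) is below $1/2$. Chebyshev's inequality then forces $|W_\varepsilon|\rho<8(s+1)$. Therefore
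$$E\ge\frac n{1+\varepsilon}\cdot\frac{\ln\big(\varepsilon n/(16(s+1))\big)}{\ln(1/(q-\varepsilon))}.\tag{5}$$

#### 3) Constructions with Dummies

The next lemma is Pinsker's expansion argument [4].

**Lemma 5.** *Let each node of $V$ pick $c\ge2$ independent uniform neighbors in $W$. A given $b$-subset of $V$ has fewer than $b$ neighbors with probability at most $\big(e\min\{1,b/|W|\}^{c-1}\big)^b$. If $0<\beta<1$ and*
$$c\ge2+\frac{\ln(3e^2|V|/|W|)}{\ln(1/\beta)},\tag{6}$$
*then with probability at least $1/2$, every $B\subseteq V$ with $|B|\le\beta|W|$ has at least $|B|$ neighbors.*

*Proof.* For $b\le|W|$, the probability in the first claim is at most $\binom{|W|}b(b/|W|)^{cb}$. For larger $b$ the claim is trivial. A union bound gives total probability at most
$$\sum_{b\ge1}\big[e^2(|V|/|W|)\beta^{c-2}\big]^b\le\sum_{b\ge1}3^{-b}=\tfrac12$$
for the second. ∎

Let $s\le n$ and $m=n+s$. Applying Lemma 5 from the left nodes to the slots, we can make any group graph $\gamma$-expanding by adding $O_\gamma(N)$ edges. We add these edges in every construction below.

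Call a graph between dummies and slots *$t$-good* if every $b\le t$ slots have at least $b$ dummy neighbors. The complete dummy graph is $s$-good and has $ms$ edges. For $s\ge1$, Lemma 5 gives a $\beta s$-good graph with at most $mc$ edges, where $c$ satisfies (6) with $|V|=m$ and $|W|=s$. With a $t$-good dummy graph, every obstruction has more than $t$ slots.

**Lemma 6.** *Let $\gamma\le1/(2k)$, $\gamma n\ge2$ and $D\ge1$. Put $\pi_b:=e^2(m/b)D(q+\gamma)^{D-1}$.*

*(i) Any $t$-good dummy graph can be extended, with at most $mD+O_\gamma(N)$ edges, to a group graph with failure fraction at most $\sum_{t<b\le\gamma m}\pi_b^b$.*

*(ii) If $s\ge1$ and $c,\beta$ are as above, some group graph with at most $m(D+c)+O_\gamma(N)$ edges has failure fraction at most*
$$2\sum_{\beta s<b\le\gamma m}\big(e\,\pi_b\min\{1,b/s\}^{c-1}\big)^b.$$

*Proof.* Let each slot pick $D$ independent uniform observations. Fix $T$ and a set $B$ of $b\le\gamma m$ slots, and reveal the $bD$ picks of $B$ in order. While fewer than $b$ members of $T$ have been found, the next pick finds a new one with probability at least $(n-2\gamma n)/N\ge1/k-\gamma$. So fewer than $b$ are found with probability at most
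$$\binom{bD}b(q+\gamma)^{bD-b}\le\big(eD(q+\gamma)^{D-1}\big)^b.$$
A union bound over $B$, together with Lemma 1, proves (i).

For (ii), let each slot also pick $c$ dummies, independently. An obstruction of size $b$ has fewer than $b$ dummy neighbors, so its probability is multiplied by the first bound of Lemma 5. Finally, condition on the dummy graph being $\beta s$-good, which costs a factor of at most two. ∎

#### 4) Proof of the Trade-off (Theorem 2)

For bounded $n$, the claim follows from $N\le\mathcal E\le N^2$. Assume that $n$ is large.

For the lower bound, apply Lemma 2. Lemma 3 and (3) give the second term. Inequality (5) gives the first term when $N/(S+1)$ exceeds a large constant, and $\mathcal E\ge N$ gives it otherwise.

For the upper bound, take $s=\lfloor S/k\rfloor$ and $\gamma=1/(2k)$. Use an $(s/2)$-good dummy graph with $O(m\ln(3m/(s+1)))$ edges. Every obstruction then has size $b\ge(s+1)/2$. Put $\Lambda=\min\{\ln(1/\delta),N\ln k\}$ and
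$$D=\Big\lceil C\Big(\ln\Big(2+\frac N{S+1}\Big)+\frac\Lambda{s+1}\Big)\Big\rceil.$$
For large $C$, all these $b$ satisfy $\pi_b\le\frac12\big(e^{-\Lambda}/(4k)\big)^{2/(s+1)}$. By Lemma 6(i), each group has failure fraction at most $e^{-\Lambda}/(2k)$. The whole graph has failure fraction at most $\frac12\max\{\delta,k^{-N}\}$. If $\delta<k^{-N}$, this is less than $1/|\Theta|$, so the failure fraction is zero. ∎

#### 5) Proof of the Leading Constants (Theorem 3)

Here $L\to\infty$, $(S+1)L=o(N)$, and each group has $m\sim n$ slots. In the lower bounds we apply Lemma 2 and write $E_j$ for the number of edges in group $j$. In parts (b) and (c), we use Lemma 4 with $\xi=\sqrt{\ln(1/\delta)/N}\to0$, so that the left side of (4) is at most $2\delta$.

**Part (a).** For the lower bound, sum (5) over the groups and let $\varepsilon\to0$.

For the upper bound, take $s=\lfloor S/k\rfloor$ and $\beta=e^{-1/\varepsilon}$. There is a $\beta s$-good dummy graph with at most $m(\varepsilon L+O_\varepsilon(1))$ edges. Every obstruction then has size $b\ge\beta(s+1)/2$.

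Let $D=\lceil(1+\varepsilon)\kappa L\rceil$. For small $\gamma$ and large $n$, these $b$ satisfy $\pi_b\le e^{-\varepsilon L/2}$. Lemma 6(i) bounds the failure fraction of a group by $2e^{-\varepsilon\beta(s+1)L/4}$, which is at most $\delta/k$ because $\lambda=0$. Now let $\varepsilon\to0$.

**Part (b).** Apply (4) in group $j$ to $W_\varepsilon$, with $b=s_j+1$. Since $\ln(1/\delta)/(s_j+1)\to\infty$, taking logarithms gives
$$(1+\varepsilon)\frac{E_j}n\ge(1-o(1))\,\kappa\Big(L+\frac{\ln(1/\delta)}{s_j+1}\Big).$$
Summing over $j$ proves the lower bound.

For the upper bound, use an optimal $\mathbf s$ and complete dummy graphs, which cost $o(NL)$ edges. In group $j$, take
$$D=\Big\lceil(1+\varepsilon)\kappa\Big(L+\frac{\ln(1/\delta)}{s_j+1}\Big)\Big\rceil.$$
For small $\gamma$ and large $n$, we have $\pi_b\le e^{-\varepsilon L/2}\delta^{1/(s_j+1)}$. Lemma 6(i), with $t=s_j$, gives failure fraction $o(\delta)$.

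**Part (c), upper bound.** Take $s=\lfloor S/k\rfloor$, so that $\ln(1/\delta)\sim\lambda sL$. Fix $y>0$ and $x>\max(1+\lambda,\lambda e^{1/y})$. Put $D=\lceil\kappa xL\rceil$ and $c=\lceil yL\rceil$.

Choose $\gamma$ small enough that $x':=\kappa x\ln(1/(q+\gamma))$ still exceeds this maximum. Then choose $\beta<e^{-1/y}$ with $\beta x'>\lambda$. Condition (6) holds for large $n$, because $\ln(m/s)=L+O(1)$.

Uniformly over $b=zs>\beta s$, the summand in Lemma 6(ii) is at most $\exp(-(1-o(1))\phi(z)sL)$, where
$$\phi(z)=z\big(x'-1+y\max\{0,\ln(1/z)\}\big).$$
This function is concave on $[\beta,1]$ and increasing on $[1,\infty)$. Moreover, $\phi(\beta)\ge\beta x'>\lambda$ and $\phi(1)=x'-1>\lambda$. Hence $\inf_{z\ge\beta}\phi(z)>\lambda$.

There are at most $m=e^{o(sL)}$ summands, so the failure fraction is $o(\delta)$. The $k$ groups use at most $(\kappa x+y+o(1))NL$ edges. Optimizing over $x$ and $y$ gives $g(\lambda)$.

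**Part (c), lower bound.** Take optimal graphs, so that $E_j=O(nL)$. Pass to a subsequence along which
$$E_j/(nL)\to a_j,\qquad ks_j/S\to\sigma_j\qquad(j\in[k]).$$
Lemma 3 and (3) show that $\sigma_j>0$. Fix $j$, and write $s=s_j$ and $\lambda'=\lambda/\sigma_j$. Then $\ln(1/\delta)\sim\lambda'sL$.

The slots of $W_\varepsilon$ have degree $O(L)$. By pigeonhole, at least a constant times $\varepsilon n/L^2$ of them have the same number $D$ of observation neighbors and the same number $c$ of dummy neighbors. Pass to a further subsequence with $D/L\to\kappa x$ and $c/L\to y$. Then
$$\kappa x+y\le(1+\varepsilon)a_j.$$

Fix $\beta\in(0,1]$ with $y\ln(1/\beta)<1$. Since $c=o(s)$, a uniform set of $\lfloor\beta s\rfloor$ dummies contains all dummy neighbors of one of these slots with probability at least
$$\Big(\frac{\lfloor\beta s\rfloor-c}s\Big)^c=e^{-(y\ln(1/\beta)+o(1))L}.$$
So some set $W$ of these slots has fewer than $b=\lfloor\beta s\rfloor+1$ dummy neighbors and satisfies
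$$|W|/b\ge e^{(1-y\ln(1/\beta)-o(1))L}.$$
Apply (4) with $\rho=e^{-(x+o(1))L}$. Taking logarithms and dividing by $sL$ gives
$$\lambda'\le\beta\big(x-1+y\ln(1/\beta)\big)_+.$$

The choice $\beta=1$ gives $x\ge1+\lambda'$. If $y=0$, letting $\beta\to0$ contradicts $\lambda'>0$. So $y>0$, and letting $\beta\downarrow e^{-1/y}$ gives $x\ge\lambda'e^{1/y}$. Thus $(1+\varepsilon)a_j\ge g(\lambda/\sigma_j)$ for every small $\varepsilon>0$.

Finally, the expression
$$y+\kappa\max\big(1+\lambda/\sigma,\ \lambda e^{1/y-\ln\sigma}\big)$$
is jointly convex in $(y,\sigma)$. Hence $\sigma\mapsto g(\lambda/\sigma)$ is convex, and it is also nonincreasing. Since $\sum_j\sigma_j\le k$, we obtain $\sum_ja_j\ge kg(\lambda)$, as required.

**Part (d).** The lower bound follows from Lemmas 2 and 3. For the upper bound, take an optimal $\mathbf s$ and construct a group with $s=s_j$ dummies. By (3), $u/((S+1)L)\to\infty$. Since $x\ln(em/x)$ increases on $(0,m]$,
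$$x\ln(em/x)=o(u)\quad\text{uniformly for }1\le x\le S+1.\tag{7}$$

Fix a small $\varepsilon>0$. If $s\le1/\varepsilon$, use the complete dummy graph and put $t=s$. Otherwise use a $t$-good dummy graph from Lemma 5, with $t=\lfloor(1-\varepsilon)s\rfloor$. In both cases $t+1\ge(1-2\varepsilon)(s+1)$. The dummy graph has $O_\varepsilon(N\ln(em/(s+1)))$ edges, which is $o(nu/(s+1))$ by (7).

Join each observation to each slot independently with probability $p$. A set of $b$ slots then has a binomial number of observation neighbors, with mean $M_b=N(1-(1-p)^b)$. Choose $p$ so that $M_{t+1}=u/(1-2\varepsilon)$. This is possible because $u/N\le1-1/(2k)$ for $n\ge2$, and it gives
$$p\le(1+O(\varepsilon))\big[1-(1-u/N)^{1/(s+1)}\big].\tag{8}$$

Let $K$ be a large constant, depending on $\varepsilon$ and $k$. We have $M_b\ge\frac12\min\{N,Npb\}$ and $Np\ge u/(t+1)$. By (7), for sufficiently small $\gamma$ and large $n$,
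$$M_b\ge Kb\ln(em/b)\qquad(t<b\le\gamma m).$$
By the Chernoff bound, a given $b$-set has fewer than $(1-\varepsilon)M_b$ observation neighbors with probability at most $(em/b)^{-K\varepsilon^2b/2}$. For large $K$, the union bound over all these sets is below $1/4$.

We can therefore fix an outcome with at most $(1+\varepsilon)Nmp$ of these edges in which every set of $b$ slots, $t<b\le\gamma m$, has at least
$$(1-\varepsilon)M_b\ge u+\varepsilon Kb\ln(em/b)$$
observation neighbors.

If such a set is an obstruction for $T$, then $T$ misses all its observation neighbors outside some $b$-subset of $[N]$. Recall that $h(u+l)\le\delta q^l$ for $l\ge0$. By Lemma 1, the failure fraction is at most
$$\delta\sum_{t<b\le\gamma m}\binom mb\binom Nb\,q^{(\varepsilon K-1)b\ln(em/b)}\le\delta\sum_{1\le b\le m}\Big[k\,(em/b)^{2-(\varepsilon K-1)/\kappa}\Big]^b\le\frac\delta k$$
for large $K$. This includes the case $\delta=0$. Summing the edge counts from (8) over the groups and letting $\varepsilon\to0$ completes the proof. ∎

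*Proof of Corollary 1.* For $\delta=0$ we have $1-u/N=(n-1)/N\to1/k$, so part (d) gives the first claim. If $S\to\infty$, an equal allocation makes the sum $O(1/S)$. Every $s_j$ in an optimal allocation therefore tends to infinity, and each summand is $(1+o(1))\ln k/(s_j+1)$. By convexity, the minimum is $(1+o(1))k^2\ln k/S$. ∎
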